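# A Short Proof of Bivariate Identifiability for the Mixed Causal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixed causal model of Wei, Feng and Liu describes continuous variables by linear equations with Laplace noise and binary variables by logistic thresholds. Their main theorem states that the joint distribution of two dependent variables determines the causal direction, provided that two binary variables have different marginals. Its published proof relies on the identifiability of linear non-Gaussian models. This note derives the whole theorem from Bayes' rule and the fact that $|t|-|t-a|=a\,\mathrm{sgn}\,t$ for $|t|>|a|$. One calculation settles both the mixed and the continuous case. It uses no outside identifiability result and no assumption on the distribution of the cause.

## 1 Introduction

Causal discovery from mixed data asks which of two variables drives the other when each may be continuous, like a price, or binary, like a promotion. Wei, Feng and Liu [Wei *et al.*, 2018] introduced a model for such data as a basis for demand modeling. Their Theorem 1, bivariate identifiability, guarantees that a distribution generated in one direction cannot also be generated in the other.

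Their proof has three separate parts. For *two binary variables*, it compares one cell of the probability table. For *a mixed pair*, it compares limits of posterior probabilities. For *two continuous variables*, it cites the identifiability of LiNGAM [Shimizu *et al.*, 2006]. This last part carries most of the weight. It rests on the uniqueness theory of independent component analysis, or on the Darmois–Skitovich characterization of the Gaussian law, which is still the route taken in the recent review [Ni, 2026].

Later work has mainly widened the model. Sufficient conditions are known for multivariate linear mixed models [Zeng *et al.*, 2022] and for more general mechanisms [Li *et al.*, 2022; Yao *et al.*, 2025]. Closer in method, [Maeda *et al.*, 2025] orient a continuous–discrete pair through density ratios under a genericity assumption, and [Mishra and Mitra, 2026] orient edges between ordinal and exponential-family nodes through log-odds. Neither of these two treats a pair of continuous variables.

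We view identifiability as the question of whether two conditional densities are compatible. Dividing one conditional by the other to recover a marginal, and then testing that marginal for integrability, is a classical method [Arnold and Press, 1989; Arnold *et al.*, 2001]. The binary step below and the idea of examining large values of a continuous variable are taken from [Wei *et al.*, 2018]. What we add is the following.

**A sign argument in place of LiNGAM:** For a continuous pair, Bayes' rule gives opposite values for the same log-ratio of marginal densities in the two tails. The marginal would therefore be constant on the real line. We do not know of an earlier use of this observation for the theorem.

**One calculation for two cases:** The same formula excludes a reversible mixed pair, so the separate computation of posterior limits is no longer needed.

## 2 Mixed Causal Modeling

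Each of $X$ and $Y$ is either continuous, with range $\mathbb R$, or binary, with range $\{0,1\}$. Densities are taken with respect to Lebesgue measure or counting measure accordingly. In the model $X\to Y$, the cause $X$ has an arbitrary distribution on its range, the noise $\varepsilon$ is independent of $X$, and

$$
Y=\begin{cases}\beta X+\varepsilon,\quad \varepsilon\sim Laplace(0,b), & Y\text{ continuous},\\ \mathbf 1\{\beta X+\varepsilon>0\},\quad \varepsilon\sim Logistic(0,1), & Y\text{ binary},\end{cases}\tag{1}
$$

where $\beta\in\mathbb R$ and $b>0$. The conditional density of $Y$ given $X=x$ is then

$$
k(y|x)=\begin{cases}\dfrac1{2b}\,e^{-|y-\beta x|/b}, & Y\text{ continuous},\\[2mm] \dfrac{e^{\beta xy}}{1+e^{\beta x}}, & Y\text{ binary}.\end{cases}\tag{2}
$$

The model $Y\to X$ is defined by exchanging the two variables. We write $l(x|y)$ for its conditional density, $\gamma$ for its slope, and $c$ for its Laplace scale.

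### 2.1 Identifiability of the Model

We state the definition in terms of distributions, and then the theorem.

**Definition 1 (Bivariate Identifiability)** *(after [Peters et al., 2011]) A distribution of $(X,Y)$ generated by a model $X\to Y$ is identifiable if no model $Y\to X$ generates it, whatever the parameters and the distribution of the cause.*

**Theorem 1** *[Wei et al., 2018] Let $(X,Y)$ be generated by a model $X\to Y$, with $X$ and $Y$ dependent. If both are binary, assume that their marginal distributions differ. Then the distribution of $(X,Y)$ is identifiable.*

These are the hypotheses of the original paper. Dependence is part of its Definition 1, and the condition on binary marginals appears below its Theorem 1 and in its Theorem 6. We do not need its restriction to non-Gaussian causes.

The condition on marginals cannot be removed. A binary pair with equal marginals has $P(1,0)=P(0,1)$, so $(X,Y)$ and $(Y,X)$ have the same law and the model can be reversed. This happens, for example, when $P(X=1)=2/3$ and $\beta=\log 3$.

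The complete proof is in Appendix A, and its idea is as follows. Suppose that both directions hold and $X$ is continuous. Bayes' rule then computes $\log(q(y)/q(0))$, where $q$ is the density of $Y$, from any chosen value $x$ of $X$. The answer cannot depend on that choice. But i) if $Y$ is binary, the answer at $y=1$ is unbounded in $x$; and ii) if $Y$ is continuous, the answers for large positive and large negative $x$ are opposite, so both vanish and $q$ is constant.

## 3 Comparison with the Earlier Proof

For two binary variables the proofs coincide. For two continuous variables, the appeal to LiNGAM is replaced by comparing $x$ with $-x$ in one formula. No characteristic functions, moments or derivatives are involved. The saving comes from using the Laplace noise that the theorem assumes. We do not reprove LiNGAM for other noise distributions.

For a mixed pair, our calculation also repairs a step. Equation (19) of [Wei *et al.*, 2018] asserts that $P(Y=1|X=x)$ tends to $P(Y=1)$ as $x\to\pm\infty$ when a binary $Y$ causes a continuous $X$. In fact the posterior odds tend to $e^{\pm\gamma/c}$ times the prior odds. The intended contradiction survives, because these limits are finite and positive.

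## 4 Conclusion

Bivariate identifiability of the mixed causal model follows from one property of Laplace noise: the log-likelihood ratio of two shifts is constant in each tail, and the two constants are opposite. Constancy excludes reversible mixed pairs, and the opposite signs exclude reversible continuous pairs.

## A Proof of Bivariate Identifiability

**Proof of Theorem 1:** Suppose that both directions generate the distribution. Dependence forces $\beta\neq0$ and $\gamma\ne0$, so the hypotheses are symmetric in $X$ and $Y$.

The marginal densities of $X$ and $Y$ are $p(x)=\mathbb E\,l(x|Y)$ and $q(y)=\mathbb E\,k(y|X)$. They are positive and continuous, because $k$ and $l$ are positive, bounded and continuous. Two continuous densities of the same joint law agree everywhere, so

$$
p(x)\,k(y|x)=q(y)\,l(x|y)\qquad\text{for all }x,y.\tag{3}
$$

If both variables are binary, then $k(0|0)=l(0|0)=\frac12$. Hence (3) gives $p(0)=q(0)$, contrary to the assumption on the marginals.

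Otherwise we may assume by symmetry that $X$ is continuous. Divide (3) by its instance at $y=0$ and take logarithms:

$$
\log\frac{q(y)}{q(0)}=\log\frac{k(y|x)}{k(0|x)}-\frac{|x|-|x-\gamma y|}{c}.\tag{4}
$$

By (2), the first term on the right is $\beta xy$ for binary $Y$, and $(|\beta x|-|\beta x-y|)/b$ for continuous $Y$. Now $|t|-|t-a|=a\,\mathrm{sgn}\,t$ whenever $|t|>|a|$. So for each fixed $y$ and all sufficiently large $|x|$,

$$
\log\frac{q(y)}{q(0)}=\begin{cases}\beta xy-\dfrac{\gamma y}{c}\,\mathrm{sgn}\,x, & Y\text{ binary},\\[3mm] \Big(\dfrac{\mathrm{sgn}\,\beta}{b}-\dfrac{\gamma}{c}\Big)\,y\,\mathrm{sgn}\,x, & Y\text{ continuous}.\end{cases}\tag{5}
$$

The left side does not depend on $x$. The first line is therefore impossible, since at $y=1$ it is unbounded in $x$. The second line changes sign when $x$ is replaced by $-x$, so it is zero. Thus $q(y)=q(0)>0$ for every $y\in\mathbb R$, which contradicts $\int q=1$. ■

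**Remark (intercepts and nonlinear mechanisms):** When $X$ is continuous, linearity is hardly used. Replace $\beta x$ and $\gamma y$ by continuous functions $u(x)$ and $v(y)$, where $u$ tends to infinities of opposite signs as $x\to\pm\infty$. Identity (3) still holds. For large $|x|$, the fraction subtracted in (4) becomes $(v(y)-v(0))\,\mathrm{sgn}(x)/c$. The first term becomes $u(x)y$ for binary $Y$ and $y\,\mathrm{sgn}(u(x))/b$ for continuous $Y$. The same two contradictions follow.

## B A Note on Local Consistency

Theorem 2 of [Wei *et al.*, 2018], local consistency of the score MIC, is independent of Theorem 1. Its proof passes through the local consistency of BIC. For completeness, we note that the standard law-of-large-numbers argument avoids this step.

We keep the conventions of their Appendix B. The data are $N$ independent samples, the score uses the true conditional densities, and the weights $w_j$ and the penalty $\lambda$ per edge are positive constants. Like that appendix, we do not treat fitted densities or weights that vary with the sample.

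Adding an edge $X_i\to X_j$ to a graph in which $X_j$ has parents $Pa_j$ changes MIC by

$$
\Delta_N=\lambda-\frac1{w_j}\sum_{n=1}^N Z_n,\qquad Z=\log\frac{p(X_j\mid Pa_j,X_i)}{p(X_j\mid Pa_j)},
$$

where $Z_n$ is the value of $Z$ on the $n$-th sample. If $X_j$ and $X_i$ are independent given $Pa_j$, then $Z=0$ almost surely and $\Delta_N=\lambda>0$.

Otherwise $P(Z\ne0)>0$. Since $\mathbb E\,e^{-Z}\le1$, and $z>1-e^{-z}$ for $z\neq0$, we get $\mathbb E Z\in(0,\infty]$. The strong law then gives $\Delta_N\to-\infty$ almost surely. As MIC is minimized, for large $N$ the edge improves the score exactly when the conditional dependence is present. ■

## References

[Arnold and Press, 1989] Barry C. Arnold and S. James Press. Compatible conditional distributions. *Journal of the American Statistical Association*, 84:152–156, 1989.

[Arnold *et al.*, 2001] Barry C. Arnold, Enrique Castillo, and José María Sarabia. Conditionally specified distributions: An introduction. *Statistical Science*, 16(3):249–274, 2001.

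[Li *et al.*, 2022] Yan Li, Rui Xia, Chunchen Liu, and Liang Sun. A hybrid causal structure learning algorithm for mixed-type data. *AAAI Conference on Artificial Intelligence*, 36, 2022.

[Maeda *et al.*, 2025] Takashi Nicholas Maeda, Shohei Shimizu, and Hidetoshi Matsui. Density ratio-based causal discovery from bivariate continuous-discrete data. *arXiv:2505.08371*, 2025.

[Mishra and Mitra, 2026] Sambit Mishra and Urbashi Mitra. On the identifiability of mixed ordinal and exponential family causal DAGs under linear parametric models. *arXiv:2609.17942*, 2026.

[Ni, 2026] Yang Ni. Causal discovery beyond conditional independence: Identifiability, algorithms, and statistical inference for directed acyclic and cyclic graphs. *arXiv:2610.23543*, 2026.

[Peters *et al.*, 2011] Jonas Peters, Joris M. Mooij, Dominik Janzing, and Bernhard Schölkopf. Identifiability of causal graphs using functional models. *Uncertainty in Artificial Intelligence*, pages 589–598, 2011.

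[Shimizu *et al.*, 2006] Shohei Shimizu, Patrik O. Hoyer, Aapo Hyvärinen, and Antti Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7:2003–2030, 2006.

[Wei *et al.*, 2018] Wenjuan Wei, Lu Feng, and Chunchen Liu. Mixed causal structure discovery with application to prescriptive pricing. *International Joint Conference on Artificial Intelligence*, 2018.

[Yao *et al.*, 2025] Ruicong Yao, Tim Verdonck, and Jakob Raymaekers. Causal discovery in mixed additive noise models. *Artificial Intelligence and Statistics*, PMLR 258:3088–3096, 2025.

[Zeng *et al.*, 2022] Yan Zeng, Shohei Shimizu, Hidetoshi Matsui, and Fuchun Sun. Causal discovery for linear mixed data. *Causal Learning and Reasoning*, PMLR 177:994–1009, 2022.
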